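# Optimal Round Complexity of Decentralized Learning with Local Updates under Data Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Li and Sun proved that gradient tracking with $K$ additional local updates minimizes a $\mu$-strongly convex, $L$-smooth average loss in $\tilde O\big(\frac{L}{\mu(K+1)}+\frac{\delta+\mu}{\mu(1-\rho)}+\frac{\rho(L+\delta)}{\mu(1-\rho)^2}\big)$ rounds. Here $\delta$ is the second-order heterogeneity and $\rho$ is the mixing parameter of the network. The best accelerated methods still exceed the lower bounds by a factor $\log(L/\mu)$. We remove this factor. For convex local losses, a randomized method needs
$$O\Big(\Big(\frac{\sqrt{L/\mu}}{K+1}+\sqrt{\frac{\kappa}{1-\rho}}\,\log\Big(2+\frac\delta L\Big)\Big)\log\frac1\varepsilon\Big),\qquad \kappa=1+\frac{\min\{\delta,L\}}{\mu},$$
rounds in expectation. For $\delta\gg\mu$ this matches the known lower bounds for every $K$. Nonconvex local losses add only $\sqrt\kappa\log^*\kappa/(K+1)$ inside the bracket. The case $\delta\ge L$ answers a question of Yarmoshik and Klimenko. Messages contain $O(\log 2\kappa)$ vectors, and a variant with one vector per message loses only a factor $2^{O(\log^*\kappa)}$. We also improve the bound of Wu, Li and Sun under the Polyak–Łojasiewicz (PL) condition.

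## I. Introduction

Let $m\ge2$ agents on a fixed undirected graph solve
$$\min_{x\in\mathbb R^d}\ f(x):=\frac1m\sum_{i=1}^m f_i(x),\tag{1}$$
where only agent $i$ can evaluate $\nabla f_i$. In one *round*, every agent evaluates at most $K+1$ gradients and then exchanges messages with its neighbors.

Wu, Li and Sun [1] analyzed decentralized gradient tracking with local updates (local DGT) in this model. They assume that $f$ is $L$-smooth and $\mu$-strongly convex and that each $\nabla f_i-\nabla f$ is $\delta$-Lipschitz. Their main theorem gives accuracy $\varepsilon$ after
$$O\Big(\Big(\frac{L}{\mu(K+1)}+\frac{\delta+\mu}{\mu(1-\rho)}+\frac{\rho}{(1-\rho)^2}\,\frac{L+\delta}{\mu}\Big)\log\frac1{\mu\varepsilon}\Big)\tag{2}$$
rounds. Unless $\rho$ is very small, the last term is at least of order $L/\mu$, however large $K$ is. Accelerated methods [3], [4] reduce the dependence on $L$ to a logarithm but do not remove it. This leaves two questions:

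<p align="center"><i>Can local updates make the number of rounds independent of L on every network?</i></p>

<p align="center"><i>What is the exact tradeoff between communication and computation?</i></p>

### A. Summary of contributions

- **Strongly convex $f$.** Under the assumptions of [1], Theorem 1 gives the bound in the abstract. For $\delta\le L$ its network term is $\sqrt{(1+\delta/\mu)/(1-\rho)}$, with no dependence on $L$ and no extra logarithm. For $\delta>L$ it removes the term $\log(L/\mu)$ from the bound of Mudag [5], which is posed as an open problem in [7].
- **PL objectives.** Theorem 2 gives a deterministic method for weakly convex PL objectives. It deletes the third term from the corresponding bound of [1] and replaces $1-\rho$ by $\sqrt{1-\rho}$ in the second.
- **Short messages.** Theorem 3 uses one vector per message. For $\delta\le L$ it replaces the overhead $\log(L/\mu)$ of [4] by $2^{O(\log^*\kappa)}$, which grows more slowly than any fixed iterate of the logarithm.

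### B. Related works

Scaffold [11] and Scaffnew [12] show a benefit of local updates for quadratic and for individually strongly convex losses, respectively. With a central server, gradient sliding [8] attains the optimal numbers of rounds and of gradients under similarity. On mesh networks, optimal rates are known in terms of the worst *local* condition number [9], [10]. Those rates do not improve when the losses are similar.

For similar losses on mesh networks with $\mu\le\delta\le L$, SONATA [2] was accelerated by Tian et al. [3]. Their bound is $\sqrt{\delta/(\mu(1-\rho))}\log(1/\varepsilon)$ multiplied by $\log(1+L/\delta)\log(\delta/\mu)$. The closest work is Accelerated-SPDO of Takezawa et al. [4]. It has the multiplier $\log(L/\mu)$ and uses the optimal number of gradients. It requires every $f_i$ to be strongly convex. On the other hand, it allows an averaged version of $\delta$, which we do not treat.

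Without similarity, Mudag [5] needs $O\big(\sqrt{L/(\mu(1-\rho))}\,(\log\frac{L_\ell}{L}+\log\frac L\mu)\log\frac1\varepsilon\big)$ rounds, where $L_\ell$ is the largest local smoothness constant. The note [6], as reported in [7], shows that the first logarithm is necessary. Whether the second can be removed is asked in [7, Sec. 5].

Several of our tools are borrowed:

- Corrected local problems come from DANE [13]. The accelerated proximal loop comes from Catalyst [15], as in [3].
- Polynomial gossip is used in [9], and gradients at neighbors' iterates are used in [14].
- Debiasing a proximal point by multilevel Monte Carlo is due to [16], [17]. Acceleration under relative noise is analyzed in [18].
- The small-gain argument follows [19]. Bregman terms are used to control tracking errors in [20].
- Spectral sparsifiers of constant arboricity are due to [21].

To our knowledge, the $L$-free tracking estimate (Lemma 2), the look-ahead schedule (Lemma 7) and the recursion behind Theorem 3 are new.

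*Notations.* An array $X\in\mathbb R^{m\times d}$ has rows $x_i$ and mean row $\bar x$. Its norm is $\|X\|=m^{-1/2}\|X\|_F$. A vector is identified with the array that repeats it in every row. We put $X^\perp=X-\bar x$ and call $X$ *centered* if $\bar x=0$. The unit vectors of $\mathbb R^m$ are $\mathbf e_i$. We write $\log^*t$ for the least $s\ge1$ such that $s$ applications of $\log_2$ bring $t$ to at most $1$. The symbol $O(\cdot)$ hides absolute constants only.

## II. Preliminaries: tracking at common points

**Assumption 1.** The function $f$ is $L$-smooth and has minimum value $f^\star$. For some $\beta\in[0,L]$, the function $f+\frac\beta2\|\cdot\|^2$ is convex. We take $\beta=0$ when $f$ is convex.

**Assumption 2.** The matrix $W$ is doubly stochastic, $w_{ij}=0$ for nonadjacent $i\ne j$, and $\rho:=\|W-\frac1m\mathbf 1\mathbf 1^T\|_2<1$.

**Assumption 3.** Each $f_i$ is $C^1$, and $\nabla f_i-\nabla f$ is $\delta$-Lipschitz.

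These are the assumptions of [1]. We read "doubly stochastic" in its usual sense, which includes nonnegative entries. The $f_i$ may be nonconvex.

Let $\mu\in(0,L]$ be the strong convexity or PL constant of $f$. The agents know the problem constants, start from a common point $x_0$, and share a random seed. Put
$$\kappa=\frac{\min\{\delta,L\}+\beta+\mu}{\mu},\qquad \mathcal T=\frac{\log(2+\delta/L)}{\sqrt{1-\rho}},\qquad \Delta_0=f(x_0)-f^\star+\frac{\Gamma_0}{\delta+\mu},$$
where $\Gamma_0=\frac1m\sum_i\|\nabla f_i(x_0)-\nabla f(x_0)\|^2$.

An *$\varepsilon$-solution* is an array $X$ with $\mathbb E\frac1m\sum_if(x_i)-f^\star\le\varepsilon$. For convex $f$, the same bound then holds at $\bar x$. We assume $\varepsilon\le\Delta_0/2$. A procedure with $R_c$ exchanges and $R_g$ parallel gradient steps fits into $R_c+\lceil R_g/(K+1)\rceil$ rounds, so we count the two separately.

The algorithms use
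$$\theta=10^{-3},\qquad \lambda=\frac{\kappa\mu}{\theta},\qquad \Lambda=\frac{\delta+\beta+\mu}{\theta},\qquad \alpha=\frac{\theta\lambda}{\Lambda},\qquad q=\frac{\mu}{\mu+\lambda},\qquad\gamma=\frac{1-\rho}6 .$$
Note that $\lambda\le\Lambda$, $\alpha\le\theta$ and $\delta\le\theta\Lambda$.

**Lemma 1.** There are a set $\mathcal A$ of oriented edges, at most $384$ of which leave any agent, and weights $a_{ij}>0$ such that
$$Q=\sum_{(i,j)\in\mathcal A}a_{ij}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^T$$
has spectrum in $[\gamma,1]$ on $\mathbf 1^\perp$. There are also polynomials $\Pi,\Xi$ in $Q$, of degree $O(\mathcal T)$, such that $\Pi+\Xi Q=I$ and
$$\|\Pi X^\perp\|\le\alpha\|X^\perp\|,\qquad \|Q^{1/2}\Pi X\|\le\alpha\sqrt\gamma\,\|X^\perp\|.\tag{3}$$

*Proof.* See Appendix A. ∎

In particular, $\Pi$ preserves means. Applying $\Pi$ or $\Xi$ takes $O(\mathcal T)$ exchanges of one vector.

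**Remark 1.** The matrix $Q$ depends only on $W$ and is fixed in advance. We do not count the cost of finding it. One can instead use $Q=\frac12I-\frac14(W+W^T)$ with any orientation. All exchange counts below then stay the same, and only the constant $384$ is replaced by the maximum degree.

**Regularized problems.** For $\nu\in[0,\lambda]$, a *$\nu$-problem* is a family $\phi_i=f_i+\frac\nu2\|\cdot\|^2+(\text{an affine function known to agent } i)$. Let $\phi$ be its average. Let $H_\phi(X)$ have rows $\nabla\phi_i(x_i)-\nabla\phi(x_i)$, and write $H=H_f$. The map $H_\phi$ is $\delta$-Lipschitz, and $H_\phi(x)$ is centered for every vector $x$.

The agents keep iterates $X$ and a centered *corrector* $C$. If $\phi$ is strongly convex with minimizer $u$, their error is
$$\mathcal E_\phi(X,C)=\|X-u\|+\|C-H_\phi(u)\|/\Lambda .$$
A *solver* for $\nu$-problems is a possibly randomized map $(X,C)\mapsto(X',C')$, with $C'$ centered, such that $\mathbb E\,\mathcal E_\phi(X',C')^2\le(9\theta)^2\mathcal E_\phi(X,C)^2$.

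**Tracking.** Given $Z$, put $\tilde Z=\Pi Z$ and take the *measurement*
$$D_\phi(Z)=\sum_{(i,j)\in\mathcal A}a_{ij}(\mathbf e_i-\mathbf e_j)\big(\nabla\phi_i(\tilde z_j)-\nabla\phi_j(\tilde z_j)\big)^T .$$
Once $\tilde Z$ is known, this takes three exchanges and at most $385$ gradients per agent. Both ends of an edge use the same point, so $\nabla\phi$ cancels exactly.

A *pass* is the update $C\leftarrow\Pi C+\Xi D_\phi(Z)$. We write $\mathrm{Track}^\phi_\ell(C,Z)$ for the result of $\ell$ passes with one measurement.

**Basic step.** For a $\lambda$-problem, set $C'=\mathrm{Track}_1^\phi(C,X)$. Then compute $X'$ as follows.

- If $\delta\le L$, agent $i$ runs $\lceil\theta^{-1}\sqrt{8(2+L/\lambda)}\rceil$ steps of Nesterov's method on $\phi_i-\langle c_i',\cdot\rangle$. It starts at $x_i$ and uses the smoothness constant $L+2\lambda$.
- If $\delta>L$, agent $i$ sets $x_i'=\tilde x_i-(\nabla\phi_i(\tilde x_i)-c_i')/\lambda$, where $\tilde X=\Pi X$.

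A basic step uses $O(\mathcal T)$ exchanges and $O(1+\sqrt{L/\lambda})$ gradient steps.

**Debiased proximal step.** Suppose we have a $\nu$-problem $\phi$, a solver for $\nu'$-problems with $\nu'>\nu$, and a pair $(Y,C)$. Starting from $(Y,C)$, apply the solver repeatedly to
$$\phi_i'=\phi_i+\tfrac{\nu'-\nu}2\|\cdot-y_i\|^2,\tag{4}$$
and call the iterates $X^{(1)},X^{(2)},\dots$. Draw an independent integer $J\ge1$ with $\Pr(J=j)=2^{-j}$, stop after $J+1$ calls, and return
$$\mathrm{Prox}(Y,C)=X^{(1)}+2^J\big(X^{(J+1)}-X^{(J)}\big).$$
The expected number of calls is $3$.

## III. Main results

Section III-A gives the main algorithm and its rate, and then treats PL objectives. Section III-B restricts the length of messages.

### A. Look-ahead tracking under strong convexity

**Assumption 4.** The function $f$ is $\mu$-strongly convex, with minimizer $x^\star$.

An accelerated method can move much farther in one iteration than a gradient step would. The previous corrector is then a poor initial guess. However, most of the motion is momentum and can be predicted. We therefore begin computing each corrector $n$ iterations before it is needed.

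Put
$$\tau=\sqrt{q/2},\qquad \omega=\frac{1-\tau}{1+\tau},\qquad \omega_j=\omega+\dots+\omega^{j+1}.$$
Let $\chi=\tau^{-1/2}$ in general, and let $\chi=\min\{\tau^{-1/2},\,1+\sqrt{2+2L/\lambda}\}$ if all $f_i$ are convex. Set $n=\lceil\log_2\chi\rceil$. Define depths $0=j_0<\dots<j_{s^\star}=n$ by $j_{s+1}=\min\{2^{j_s},n\}$.

**Algorithm 1.** Set $X_k=x_0$ and $V_k=0$ for $k\le0$, and $C_k=0$ for $k<0$. A *register* holds a corrector and a measurement. For $k=-n,\dots,N$:

1. Open register $k+n$ with the corrector $C_{k-1}$.
2. For each $s$ with $k+j_s\ge0$, set the measurement of register $k+j_s$ to $D_f(X_k+\omega_{j_s}V_k)$.
3. Perform one pass in every open register.
4. If $k\ge0$, close register $k$ and call its corrector $C_k$. With $\phi=f$, $\nu'=\lambda$ and the basic step as solver, compute
$$Y_k=X_k+\omega V_k,\qquad U_k=\mathrm{Prox}(Y_k,C_k),\qquad G_k=Y_k-U_k,$$
$$X_{k+1}=\Pi\big(Y_k-\tfrac12G_k\big),\qquad V_{k+1}=\Pi\big(\omega V_k-\tfrac12G_k\big).$$

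In steps 2 and 3, all registers share the same exchanges. The output $\hat X$ is the iterate $X^{(1)}$ of the last call to $\mathrm{Prox}$.

**Theorem 1** (Strong convexity). *Under Assumptions 1–4, Algorithm 1 satisfies*
$$\mathbb E\,\frac1m\sum_if(\hat x_i)-f^\star\le200\,(1-\tau)^N\Delta_0 .\tag{5}$$
*It finds an $\varepsilon$-solution in an expected number of rounds*
$$R=O\Big(\Big(\frac{\sqrt{L/\mu}+\sqrt\kappa\,\log^*\kappa}{K+1}+\sqrt\kappa\,\mathcal T\Big)\log\frac{\Delta_0}\varepsilon\Big).\tag{6}$$
*If all $f_i$ are convex, the term $\sqrt\kappa\log^*\kappa$ can be deleted. Each message contains at most $n+1=O(\log2\kappa)$ vectors.*

The proof is in Section IV-A.

**Communication-computation tradeoff.** For convex $f_i$, the bound falls in proportion to $1/(K+1)$ until $K$ reaches the order $K^\star=\sqrt{L/(\mu\kappa)}/\mathcal T$. For $\delta\le L$, this threshold is of order $\sqrt{L(1-\rho)/(\delta+\mu)}$.

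**Influence of data heterogeneity.** The network term is constant in $\delta$ up to $\delta\approx\mu$. It grows like $\sqrt\delta$ up to $\delta\approx L$, and logarithmically after that. If $\delta=O(\mu)$ and $K\ge K^\star$, the bound is that of plain averaging by Chebyshev gossip.

**Influence of network connectivity.** The network enters only through $(1-\rho)^{-1/2}$. Poor connectivity lowers $K^\star$, but for $\delta\le L$ it does not bring $L$ back into the network term.

#### 1) Comparison to existing works

**Lower bounds.** In the model of [9], each agent's vectors lie in the span of its initial point, its gradients and the vectors it has received. Message length is unrestricted. The following worst-case bounds are known in this model as $\varepsilon\to0$.

- (a) $\Omega(\sqrt{L/\mu}\log\frac1\varepsilon)$ successive gradient steps are needed, even when all $f_i$ coincide [23, Thm. 2.1.13].
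- (b) For $\mu\ll\delta\le L$, $\Omega\big(\sqrt{\delta/(\mu(1-\rho))}\log\frac1\varepsilon\big)$ exchanges are needed [3, Thm. 7].
- (c) For $L_\ell\gg L\gg\mu$, $\Omega\big(\sqrt{L/(\mu(1-\rho))}\log\frac{L_\ell}L\log\frac1\varepsilon\big)$ exchanges are needed. This is announced in [6], and we quote it from [7, Sec. 1.1].

Every realization of Algorithm 1 belongs to this model. The smallest valid $\delta$ satisfies $|\delta-L_\ell|\le L$. Hence, for $\delta,L\gg\mu$, the network term of (6) matches (b) and (c) up to an absolute constant. All of (6) is then optimal if the $f_i$ are convex or if $K+1\ge\log^*\kappa$. None of our upper bounds relies on (a)–(c).

**Accelerated methods.** For $\delta\le L$, Theorem 1 removes the factor $\log(L/\mu)$ from the round count of [4]. For convex $f_i$, it also keeps the optimal gradient count. The total number of vectors sent over a link carries the factor $\log2\kappa$ in place of $\log(L/\mu)$, so the saving in rounds does not increase the order of the traffic.

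For $\delta>L$, Theorem 1 uses $O\big(\sqrt{L/(\mu(1-\rho))}\log(2+\frac{L_\ell}L)\log\frac{\Delta_0}\varepsilon\big)$ exchanges in expectation. This answers the question of [7] on static networks, with a randomized method. If the $f_i$ are also convex, then $n=O(1)$.

**Local DGT.** Up to an absolute constant, the coefficient of the logarithm in (6) never exceeds the one in (2). Removing $L/\mu$ requires a change of algorithm, as the following example with $\delta=0$ and $\rho=1/2$ shows.

**Proposition 1.** *Let $L\ge2\mu$, $m=2$, $w_{11}=w_{22}=\frac14$ and $w_{12}=w_{21}=\frac34$. For every $K$ and every step size, there is $h\in[\mu,L]$ with the following property. On $f_{1,2}(x)=\frac h2x^2\pm x$ with $x_0=1$, local DGT either has unbounded local iterates or satisfies $|\bar x_r-x^\star|\ge(1-\mu/L)^r$ in every round $r$.*

*Proof.* See Appendix I. ∎

#### 2) Generalization to PL objectives

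**Assumption 5.** For all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$.

**Algorithm 2.** Start from $(X_0,C_0)=(x_0,0)$. Given $(X_k,C_k)$, put $Y_k=\Pi X_k$. Obtain $(X_{k+1},C_{k+1})$ by one basic step from $(Y_k,C_k)$ on the family $f_i+\frac\lambda2\|\cdot-y_{k,i}\|^2$.

**Theorem 2** (The PL condition). *Under Assumptions 1–3 and 5, Algorithm 2 finds an $\varepsilon$-solution deterministically, with one vector per message, in*
$$R=O\Big(\Big(\frac{\sqrt{\kappa L/\mu}}{K+1}+\kappa\,\mathcal T\Big)\log\frac{\Delta_0}\varepsilon\Big)$$
*rounds. The same accuracy holds at the network average.*

The proof is in Section IV-B. We have $\kappa\le3L/\mu$ and $\kappa\mathcal T=O\big(\frac{\delta+\beta+\mu}{\mu\sqrt{1-\rho}}\big)$, so this improves [1, Thm. 2]. With $\beta=0$ it is also a deterministic improvement of (2).

### B. One vector per message

**Theorem 3** (Short messages). *Under Assumptions 1–4, there is a randomized algorithm with one vector per message that finds an $\varepsilon$-solution in an expected number of rounds*
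$$R\le2^{O(\log^*\kappa)}\Big(\frac{\sqrt{L/\mu}}{K+1}+\sqrt\kappa\,\mathcal T\Big)\log\frac{\kappa\Delta_0}\varepsilon .$$

The algorithm nests $O(\log^*\kappa)$ accelerated proximal loops. It is constructed in Section IV-C.

## IV. Proof of the theorems

In the setting of (4), define
$$\psi(y)=\min_x\Big\{\frac{\phi(x)-\min\phi}{\nu'-\nu}+\frac12\|x-y\|^2\Big\},$$
and let $P(y)$ be the minimizing $x$. The average $\phi'$ is minimized at $P(\bar y)$.

Under Assumption 4, the standard properties of the Moreau envelope apply. The map $P$ is nonexpansive and $\nabla\psi(y)=y-P(y)$. The function $\psi$ is $1$-smooth and $\frac{\mu+\nu}{\mu+\nu'}$-strongly convex, and it vanishes at the minimizer of $\phi$. In Sections IV-A and IV-B, $\psi$ and $P$ refer to $\phi=f$, $\nu=0$ and $\nu'=\lambda$.

### A. Proof of Theorem 1

Lemma 2 bounds the tracking error without using $L$. Lemmas 3 and 4 turn it into an unbiased estimate of $\nabla\psi$. Lemma 5 gives the decrease of the outer potential. Lemmas 6 and 7 show that this decrease pays for the error of the look-ahead correctors. A small-gain argument then combines the bounds.

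**Lemma 2.** *Let $C$ be centered, $\ell\ge1$ and $C'=\mathrm{Track}_\ell^\phi(C,Z)$. Then $C'$ is centered, and every vector $u$ satisfies*
$$\|C'-H_\phi(u)\|\le\alpha^\ell\|C-H_\phi(u)\|+\tfrac32\delta\big(\|\bar z-u\|+2\alpha\|Z^\perp\|\big).\tag{7}$$
*In particular,*
$$\|C'-H_\phi(u)\|/\Lambda\le\theta^\ell\|C-H_\phi(u)\|/\Lambda+2\theta\|Z-u\|.\tag{8}$$

*Proof.* See Appendix B. ∎

**Lemma 3.** *The basic step is a deterministic solver for $\lambda$-problems. It also satisfies $\frac1m\sum_i\phi(x_i')-\min\phi\le\lambda\,\mathcal E_\phi(X,C)^2$.*

*Proof.* See Appendix C. ∎

**Lemma 4.** *In the setting of (4), put $g=\bar y-P(\bar y)$ and $t=\|Y^\perp\|+\|C-H_\phi(\bar y)\|/\Lambda$. Then $\mathcal E_{\phi'}(Y,C)\le2(\|g\|+t)$, and $U=\mathrm{Prox}(Y,C)$ satisfies*
$$\mathbb EU=P(\bar y),\qquad\mathbb E\|U-P(\bar y)\|^2\le(70\theta)^2(\|g\|+t)^2.\tag{9}$$
*If $\phi=f$, $\nu'=\lambda$ and the solver is the basic step, then*
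$$\frac1m\sum_if(x_i^{(1)})-f^\star\le\lambda\big(\psi(\bar y)+4(\|g\|+t)^2\big).\tag{10}$$

*Proof.* See Appendix D. ∎

Put $G_k=0$ and $Y_k=x_0$ for $k<0$. The means in Algorithm 1 then satisfy, for all $k\le N$,
$$\bar v_{k+1}=\omega\bar v_k-\tfrac12\bar G_k,\qquad\bar x_{k+1}=\bar x_k+\bar v_{k+1}=\bar y_k-\tfrac12\bar G_k.\tag{11}$$
For $k\ge0$, let $g_k=\nabla\psi(\bar y_k)$. Define the consensus, tracking and proximal errors
$$S_k=\|X_k^\perp\|+\|V_k^\perp\|,\qquad e_k=\|C_k-H(\bar y_k)\|/\Lambda,\qquad\sigma_k=\|U_k-P(\bar y_k)\|.$$
Define also
$$B_k=\psi(\bar x_k)-\psi(\bar y_k)-\langle g_k,\bar x_k-\bar y_k\rangle\ge0,\qquad A_k=\big(\|g_k\|^2+\tau\|\bar v_k\|^2+B_k\big)^{1/2},$$
$$z_k=\bar x_k+\tfrac{1-\tau}\tau\bar v_k,\qquad\Psi_k=\psi(\bar x_k)+\tau^2\|z_k-x^\star\|^2 .$$
Let $\mathbb E_k$ denote expectation conditional on everything before the call to $\mathrm{Prox}$ in iteration $k$. By (9), $\mathbb E_k\bar G_k=g_k$. Also $\|\bar G_k-g_k\|\le\sigma_k$.

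**Lemma 5.** $\ \mathbb E_k\Psi_{k+1}\le(1-\tau)\Psi_k-\frac18A_k^2+\frac38\mathbb E_k\sigma_k^2$.

*Proof.* See Appendix E. ∎

For a random sequence $a$, define the norm
$$[a]=\Big(\sum_{k=0}^N(1-\tau)^{-k}\,\mathbb E\|a_k\|^2\Big)^{1/2}.$$
All norms below are finite, by induction on $k$ using (8) and (9). Note that $[\bar G]\le[A]+[\sigma]$.

Since $\tau<1/40$ and $n+1\le2+\log_2\tau^{-1/2}$, we have $(n+1)\tau\le\frac12$. Hence $(1-\tau)^{-(n+1)}\le2$. So, for a sequence that vanishes at negative indices,
$$[(a_{k-j})_k]\le2[a]\qquad(0\le j\le n+1).\tag{12}$$

**Lemma 6.** *The drift $h_k=\|H(\bar y_k)-H(\bar y_{k-1})\|/\Lambda$ satisfies $[h]\le\chi[A]+[\bar G]$.*

*Proof.* See Appendix F. ∎

The factor $\chi$ can be large. Look-ahead removes it.

**Lemma 7.** *Put $\Sigma=[S]+[e]+[\sigma]$ and $e_-=\sqrt{\Gamma_0}/\Lambda$. Then $[e]\le7\theta(\Sigma+[A]+e_-)$.*

*Proof.* See Appendix G. ∎

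We now prove the theorem. Since $\|Y_k^\perp\|\le S_k$ and $\|U_k^\perp\|\le\sigma_k$, step 4 and (3) give $S_{k+1}\le\theta(2S_k+\sigma_k)$. With $S_0=0$ and (12), this yields $[S]\le4\theta\Sigma$. By (9), $[\sigma]\le70\theta(\Sigma+[A])$. Adding Lemma 7 gives $\Sigma\le81\theta(\Sigma+[A]+e_-)$, and therefore
$$\Sigma\le\tfrac18([A]+e_-).\tag{13}$$

Multiply Lemma 5 by $(1-\tau)^{-k}$, take expectations, and sum over $0\le k\le N$. By (13), $\frac38[\sigma]^2\le\frac1{16}([A]^2+e_-^2)$. Hence
$$(1-\tau)^{-N}\mathbb E\Psi_{N+1}+\tfrac1{16}[A]^2\le\Phi:=\Psi_0+e_-^2 .$$
It follows that $[A]\le4\sqrt\Phi$ and $\Sigma\le\frac58\sqrt\Phi$.

Convexity and (11) give $\mathbb E_N\psi(\bar x_{N+1})\ge\psi(\bar y_N)-\frac12\|g_N\|^2$. Thus (10) implies
$$\mathbb E\frac1m\sum_if(\hat x_i)-f^\star\le\lambda(1-\tau)^N\Big(\Phi+\tfrac12[A]^2+4([A]+\Sigma)^2\Big)\le95\lambda\Phi(1-\tau)^N .$$
Strong convexity of $\psi$ gives $\lambda\Psi_0\le2\lambda\psi(x_0)\le2(f(x_0)-f^\star)$. Also $\lambda e_-^2\le\Gamma_0/(\delta+\mu)$. So $\lambda\Phi\le2\Delta_0$, which proves (5).

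For the cost, take $N=\lceil\tau^{-1}\ln(200\Delta_0/\varepsilon)\rceil$. There are $N+n+1=O(\sqrt\kappa\log(\Delta_0/\varepsilon))$ iterations. In expectation, each uses $O(\mathcal T)$ exchanges and $O(1+s^\star+\sqrt{L/\lambda})$ gradient steps. At most $n+1$ registers are open at a time.

We have $s^\star=O(\log^*\kappa)$ and $\sqrt\kappa\,(1+\sqrt{L/\lambda})=O(\sqrt{L/\mu})$, which gives (6). If the $f_i$ are convex, then $s^\star\le n=O(1+\sqrt{L/\lambda})$, so the $\log^*$ term is absent. ∎

### B. Proof of Theorem 2

Put $u_k=P(\bar x_k)$, $g_k=\bar x_k-u_k$, $\psi_k=\psi(\bar x_k)$ and
$$t_k=\|X_k^\perp\|+\|C_k-H(\bar x_k)\|/\Lambda .$$
By Lemmas 3 and 4, the error of $(X_{k+1},C_{k+1})$ for the $k$th regularized problem is at most $18\theta(\|g_k\|+t_k)$. That problem has $H_{\phi'}=H-\lambda Y_k^\perp$, and $\|Y_k^\perp\|\le\theta t_k$. Therefore
$$\|\bar x_{k+1}-u_k\|\le18\theta(\|g_k\|+t_k),$$
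$$t_{k+1}\le18\theta(1+\theta)(\|g_k\|+t_k)+\theta t_k\le20\theta(\|g_k\|+t_k).$$

We have $\psi_k=(f(u_k)-f^\star)/\lambda+\frac12\|g_k\|^2$ and $\nabla f(u_k)=\lambda g_k$. The PL condition thus gives $2q\psi_k\le\|g_k\|^2\le2\psi_k$.

Taking $x=u_k$ in the definition of $\psi_{k+1}$ gives $\psi_{k+1}\le\psi_k-\frac12\|g_k\|^2+\frac12\|\bar x_{k+1}-u_k\|^2$. Hence
$$\psi_{k+1}+t_{k+1}^2\le\psi_k-\tfrac14\|g_k\|^2+\tfrac14t_k^2\le(1-q/2)(\psi_k+t_k^2).$$
Since $\lambda(\psi_0+t_0^2)\le\Delta_0$, (10) yields
$$\frac1m\sum_if(x_{k+1,i})-f^\star\le17\lambda(\psi_k+t_k^2)\le17(1-q/2)^k\Delta_0 .$$
By weak convexity, passing to $\bar x_{k+1}$ adds at most $\frac\beta2t_{k+1}^2\le(1-q/2)^k\Delta_0$. So $O(\kappa\log(\Delta_0/\varepsilon))$ basic steps suffice. Their cost gives the stated bound. ∎

### C. Proof of Theorem 3

We measure cost in *units*, where one unit is a budget of $O(\mathcal T)$ one-vector exchanges and $O(1+\sqrt{L/\lambda})$ gradient steps. A unit pays for a basic step, a measurement, a pass, or an application of $\Pi$.

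**Lemma 8.** *Let $0\le\nu<\nu'\le\lambda$ and $r=\frac{\mu+\nu'}{\mu+\nu}$. Suppose $\nu'$-problems have a solver of expected cost at most $w$. Then $\nu$-problems have a solver of expected cost at most $c\sqrt r\,(w+\log_22r)$, where $c$ is an absolute constant.*

*Proof.* See Appendix H. ∎

Define
$$\kappa_0=1,\qquad \kappa_{s+1}=\min\{\kappa_s2^{\sqrt{\kappa_s}},\,1+\lambda/\mu\},\qquad \nu_s=(\mu+\lambda)/\kappa_s-\mu .$$
Then $\nu_0=\lambda$. The sequence $\kappa_s$ grows like a tower, so $\nu_s$ reaches $0$ after $O(\log^*\kappa)$ levels.

Start from the basic step, with cost $w_0=1$, and apply Lemma 8 at each level. Since $\log_2(2\kappa_{s+1}/\kappa_s)\le2\sqrt{\kappa_s}$, the costs satisfy
$$\frac{w_{s+1}}{\sqrt{\kappa_{s+1}}}\le c\Big(\frac{w_s}{\sqrt{\kappa_s}}+2\Big).$$
We obtain a solver for (1) of expected cost $2^{O(\log^*\kappa)}\sqrt\kappa$.

Initially $\mathcal E_f(x_0,0)\le2\|x_0-x^\star\|+\sqrt{\Gamma_0}/\Lambda$, so $\lambda\mathcal E_f(x_0,0)^2=O(\kappa\Delta_0)$. After $O(\log(\kappa\Delta_0/\varepsilon))$ calls, we have a pair $(X,C)$ whose error $\mathcal E$ satisfies $37\lambda\,\mathbb E\mathcal E^2\le\varepsilon$.

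Finish with one basic step as in (10), with $Y=X$. Here $\psi(\bar x)\le\mathcal E^2/2$, $\|g\|\le\mathcal E$ and $t\le2\mathcal E$. So the right side of (10) is at most $37\lambda\mathcal E^2$. Converting units to rounds proves the theorem. ∎

## V. Conclusions

With enough local updates, the round complexity of (1) can be bounded independently of $L$ on every network. For convex local losses and $\delta,L\gg\mu$, Theorem 1 matches the known lower bounds for every $K$.

Two gaps remain. We do not know whether the $\log^*\kappa$ term is necessary for nonconvex local losses and very small $K$. We also do not know whether the factor $2^{O(\log^*\kappa)}$ is necessary for one-vector messages. Our constants are large and unoptimized, and we have run no experiments.

## Appendix

### A. Proof of Lemma 1

The first assertion is a version of the theorem of [21]. We derive it from Lemma 9 to obtain explicit constants.

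The matrix $Q_0=I-\frac12(W+W^T)$ is the Laplacian with edge weights $\bar w_{ij}=\frac12(w_{ij}+w_{ji})$. Its spectrum on $\mathbf 1^\perp$ lies in $[1-\rho,2]$. For $i\ne j$ with $\bar w_{ij}>0$, put $b_{ij}=\mathbf e_i-\mathbf e_j$ and $R_{ij}=b_{ij}^TQ_0^+b_{ij}$.

Draw a spanning tree with probability proportional to the product of its weights. By Kirchhoff's theorem, it contains $\{i,j\}$ with probability $\bar w_{ij}R_{ij}$. Root the tree at agent $1$, and let $\pi_{ij}$ be the probability that $j$ is the parent of $i$. Then $\pi_{ij}+\pi_{ji}=\bar w_{ij}R_{ij}$ and $\sum_j\pi_{ij}\le1$.

The vectors $v_{ij}=\big((Q_0^+)^{1/2}b_{ij}/\sqrt{R_{ij}},\ \mathbf e_i\big)\in\mathbb R^{2m}$ have squared Euclidean length $2$. The positive semidefinite matrix $\sum\pi_{ij}v_{ij}v_{ij}^T$ has diagonal blocks $I-\frac1m\mathbf 1\mathbf 1^T$ and $\mathrm{diag}(\sum_j\pi_{ij})$. Its norm is therefore at most $2$.

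Round each $256\pi_{ij}$ independently and without bias to an adjacent integer. The variance is at most $256\pi_{ij}$, so Lemma 9 applies with $\sigma^2\le1024$. It gives integers $\xi_{ij}\ge0$ with
$$\Big\|\sum(\xi_{ij}-256\pi_{ij})v_{ij}v_{ij}^T\Big\|_2\le128 .$$
Let $\mathcal A=\{(i,j):\xi_{ij}>0\}$ and $a_{ij}=\xi_{ij}/(768R_{ij})$. The second diagonal block gives $\sum_j\xi_{ij}\le384$. The first gives $Q_0/6\preceq Q\preceq Q_0/2$.

For the second assertion, let $k=\lceil\gamma^{-1/2}\rceil$. The identity
$$p_0(\sin^2\varphi)=\frac{\sin((2k+1)\varphi)}{(2k+1)\sin\varphi}$$
defines a polynomial of degree $k$. It satisfies $p_0(0)=1$ and $\sqrt t\,|p_0(t)|\le\sqrt\gamma/2$ on $[0,1]$.

Put $p=p_0^{\lceil\log_2(1/\alpha)\rceil}$. Then $\sqrt t\,|p(t)|\le\alpha\sqrt\gamma$ on $[\gamma,1]$. The degree of $p$ is $O(\mathcal T)$, because $\Lambda/\lambda\le\max\{1,\delta/L\}$. Take $\Pi=p(Q)$, and let $\Xi$ be the polynomial $(1-p(t))/t$ evaluated at $Q$. ∎

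### B. Proof of Lemma 2

Write $\eta_i=\nabla\phi_i-\nabla\phi$, which is $\delta$-Lipschitz. Then
$$\nabla\phi_i(\tilde z_j)-\nabla\phi_j(\tilde z_j)=\eta_i(\tilde z_i)-\eta_j(\tilde z_j)+\big(\eta_i(\tilde z_j)-\eta_i(\tilde z_i)\big).$$
Let $M$ have rows $\sqrt{a_{ij}}(\mathbf e_i-\mathbf e_j)^T$, so that $Q=M^TM$. Let $E$ have rows $\sqrt{a_{ij}}(\eta_i(\tilde z_j)-\eta_i(\tilde z_i))$. The identity above says that
$$D_\phi(Z)=QH_\phi(\tilde Z)+M^TE .$$
Use the normalization $m^{-1/2}$ for edge arrays too. By (3),
$$\|E\|\le\delta\|M\tilde Z\|=\delta\|Q^{1/2}\Pi Z\|\le\alpha\delta\sqrt\gamma\,\|Z^\perp\|.$$

Put $C^\circ=Q^+D_\phi(Z)=H_\phi(\tilde Z)^\perp+Q^+M^TE$. We have $\|Q^+M^T\|_2\le\gamma^{-1/2}$, and $H_\phi(u)$ is centered. Hence
$$\|C^\circ-H_\phi(u)\|\le\delta\|\tilde Z-u\|+\alpha\delta\|Z^\perp\|\le\delta\big(\|\bar z-u\|+2\alpha\|Z^\perp\|\big).$$
The array $D_\phi(Z)$ is centered, so $QC^\circ=D_\phi(Z)$. Since $\Pi+\Xi Q=I$, a pass fixes $C^\circ$. Therefore $C'-C^\circ=\Pi^\ell(C-C^\circ)$. This shows that $C'$ is centered and that
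$$\|C'-H_\phi(u)\|\le\alpha^\ell\|C-H_\phi(u)\|+(1+\alpha^\ell)\|C^\circ-H_\phi(u)\|,$$
which gives (7). Finally, (8) follows from $\alpha\le\theta$ and $\delta\le\theta\Lambda$. ∎

### C. Proof of Lemma 3

Let $u$ minimize $\phi$. Put $b=\|X-u\|$, $c=\|C-H_\phi(u)\|/\Lambda$ and $\mathcal E=b+c$. Define $b',c'$ in the same way for the output. By (8), $c'\le2\theta\mathcal E$.

*Case $\delta\le L$.* Here $\Lambda=\lambda$. The function $\varphi_i=\phi_i-\langle c_i',\cdot\rangle$ is $\lambda/2$-strongly convex and $(L+2\lambda)$-smooth. Let $x_i^\circ$ be its minimizer.

The gradients $\nabla\varphi_i(u)$ are the rows of $H_\phi(u)-C'$. So $\|X^\circ-u\|\le2c'$, and hence $\|X-X^\circ\|\le2\mathcal E$. Lemma 10 gives
$$\varphi_i(x_i')-\varphi_i(x_i^\circ)\le\tfrac14\theta^2\lambda\|x_i-x_i^\circ\|^2 .$$
By strong convexity, $\|X'-X^\circ\|\le2\theta\mathcal E$. Thus $b'\le6\theta\mathcal E$ and $b'+c'\le8\theta\mathcal E$.

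The function $\varphi_i-\phi$ is $\delta$-smooth and $\nabla\phi(u)=0$. Therefore
$$\phi(x_i')-\phi(u)\le\varphi_i(x_i')-\varphi_i(u)+\|\nabla\varphi_i(u)\|\,\|x_i'-u\|+\tfrac\delta2\|x_i'-u\|^2 .$$
The average of the right side is at most $\lambda(\theta^2\mathcal E^2+c'b'+b'^2)\le\lambda\mathcal E^2$.

*Case $\delta>L$.* Here $L\le\theta\lambda$, and
$$\lambda(x_i'-u)=\nabla f(u)-\nabla f(\tilde x_i)+\big(C'-H_\phi(\tilde X)\big)_i .$$
Apply (7) at the vector $\bar x$, and use $\|H_\phi(\tilde X)-H_\phi(\bar x)\|\le\alpha\delta b$. This gives
$$\|C'-H_\phi(\tilde X)\|\le\alpha(\Lambda c+\delta b)+3\alpha\delta b+\alpha\delta b\le\alpha\Lambda\mathcal E=\theta\lambda\mathcal E .$$
Since $\|\tilde X-u\|\le b$, we get $b'\le2\theta\mathcal E$ and $b'+c'\le4\theta\mathcal E$. The bound on function values follows because $\phi$ is $2\lambda$-smooth. ∎

### D. Proof of Lemma 4

Let $u=P(\bar y)$. We have $\|Y-u\|\le\|Y^\perp\|+\|g\|$. Since $H_{\phi'}=H_\phi-(\nu'-\nu)Y^\perp$ and $\nu'\le\Lambda$,
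$$\|C-H_{\phi'}(u)\|/\Lambda\le\|C-H_\phi(\bar y)\|/\Lambda+\theta\|g\|+\|Y^\perp\|.$$
Hence $\mathcal E:=\mathcal E_{\phi'}(Y,C)\le2(\|g\|+t)$.

The solver property gives $\mathbb E\|X^{(j)}-u\|^2\le(9\theta)^{2j}\mathcal E^2$. Therefore
$$\mathbb E\big\|2^J(X^{(J+1)}-X^{(J)})\big\|^2\le\sum_{j\ge1}2^j\cdot4(9\theta)^{2j}\mathcal E^2\le(26\theta\mathcal E)^2 .$$
Minkowski's inequality now gives $\mathbb E\|U-u\|^2\le(35\theta\mathcal E)^2$. Moreover,
$$\mathbb EU=\mathbb EX^{(1)}+\sum_{j\ge1}\mathbb E\big(X^{(j+1)}-X^{(j)}\big)=u,$$
where the series converges absolutely. This proves (9).

For (10), note that $\phi'$ equals $f+\frac\lambda2\|\cdot-\bar y\|^2$ up to a constant. The latter function dominates $f$ and has minimum $f^\star+\lambda\psi(\bar y)$. Now apply Lemma 3. ∎

### E. Proof of Lemma 5

Write $x,y,v,z,g$ for $\bar x_k,\bar y_k,\bar v_k,z_k,g_k$, and put $w=(1-\tau)z+\tau y$. The definitions and (11) give
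$$\tau(z-y)=y-x=\omega v,\qquad z_{k+1}=w-\bar G_k/(2\tau).$$
Lemma 11, with $a=\tau$ and $p=w-x^\star$, yields
$$\mathbb E_k\Psi_{k+1}\le\psi(y)+\tau^2\|w-x^\star\|^2-\tau\langle g,w-x^\star\rangle-\tfrac18\|g\|^2+\tfrac38\mathbb E_k\sigma_k^2 .$$
We have $\tau(w-x^\star)=\tau(y-x^\star)+(1-\tau)(y-x)$, and $\psi$ is $2\tau^2$-strongly convex. So
$$\tau\langle g,w-x^\star\rangle\ge\psi(y)-(1-\tau)\psi(x)+\tau^3\|y-x^\star\|^2+(1-\tau)B_k .$$
Also,
$$\tau^2\|w-x^\star\|^2=(1-\tau)\tau^2\|z-x^\star\|^2+\tau^3\|y-x^\star\|^2-\tau(1-\tau)\omega^2\|v\|^2 .$$
Substitute the last two displays into the bound on $\mathbb E_k\Psi_{k+1}$, and use $(1-\tau)\omega^2\ge\frac18$. ∎

### F. Proof of Lemma 6

We have $h_k=0$ for $k\le0$, so let $k\ge1$. By (11), $\bar y_k-\bar y_{k-1}=\omega\bar v_k-\frac12\bar G_{k-1}$. Hence $h_k\le\theta(\tau^{-1/2}A_k+\|\bar G_{k-1}\|)$, and (12) gives $[h]\le\tau^{-1/2}[A]+[\bar G]$.

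Now suppose all $f_i$ are convex. Put $u=P(\bar y_k)$, $u'=P(\bar x_k)$ and $g'=\bar x_k-u'$. Expanding $\psi$ and using $\nabla f(u)=\lambda g_k$ gives
$$\lambda B_k=f(u')-f(u)-\langle\nabla f(u),u'-u\rangle+\tfrac\lambda2\|g'-g_k\|^2 .$$
Centering does not increase norms, and each $f_i$ is convex and $(L+\delta)$-smooth. Therefore
$$\|H(u)-H(u')\|^2\le\frac1m\sum_i\|\nabla f_i(u)-\nabla f_i(u')\|^2\le2(L+\delta)\lambda B_k\le(2+2L/\lambda)\Lambda^2A_k^2 .$$
Next, $\|\bar y_k-u\|=\|g_k\|$. Since $P$ is nonexpansive, $\|u'-\bar y_{k-1}\|\le\frac12\|\bar G_{k-1}\|+\|g_{k-1}\|$. Thus
$$h_k\le\sqrt{2+2L/\lambda}\,A_k+\theta\big(A_k+A_{k-1}+\|\bar G_{k-1}\|\big).$$
By (12), $[h]\le(1+\sqrt{2+2L/\lambda})[A]+[\bar G]$. ∎

### G. Proof of Lemma 7

Let $F_{k,j}=X_{k-j}+\omega_jV_{k-j}$ be the forecast of $Y_k$ made $j$ iterations earlier. Then $F_{k,0}=Y_k$. Since $\omega_j=\omega(1+\omega_{j-1})$, (11) gives
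$$\bar F_{k,j-1}-\bar F_{k,j}=-\tfrac12(1+\omega_{j-1})\bar G_{k-j}.$$
The velocity has cancelled. Using $\omega_j\le j+1$, and setting $S_k=0$ for $k<0$, we get
$$\|F_{k,j}-\bar y_k\|\le(j+1)S_{k-j}+\sum_{t=1}^jt\,\|\bar G_{k-t}\|.$$
For $j\le n$, (12) therefore gives
$$[(F_{k,j}-\bar y_k)_k]\le2(j+1)^2([S]+[\bar G]).\tag{14}$$

Put $j_{-1}=-1$. Register $k$ starts from $C_{k-n-1}$. For $s=s^\star,\dots,0$ in turn, it makes $j_s-j_{s-1}$ passes with the measurement $D_f(F_{k,j_s})$. After stage $s$, exactly $j_{s-1}+1$ passes remain. Apply (8) to each stage with $u=\bar y_k$:
$$e_k\le\theta^{n+1}\frac{\|C_{k-n-1}-H(\bar y_k)\|}\Lambda+2\theta\sum_{s=0}^{s^\star}\theta^{j_{s-1}+1}\|F_{k,j_s}-\bar y_k\|.\tag{15}$$

*The sum in (15).* We have $j_s+1\le2^{j_{s-1}+1}$ and $\theta\le2^{-5}$. So $\theta^{j_{s-1}+1}\le(j_s+1)^{-5}$. By (14), the second term of (15) has norm at most
$$4\theta\sum_{j\ge0}(j+1)^{-3}([S]+[\bar G])\le5\theta([S]+[\bar G]).$$

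*The first term of (15).* For $k<0$ put $e_k=e_-$, which equals $\|C_k-H(\bar y_k)\|/\Lambda$. The fraction in (15) is at most $e_{k-n-1}+\sum_{t=0}^nh_{k-t}$. By (12) and $(1-\tau)^{-(n+1)}\le2$, its norm is at most
$$2[e]+2(n+1)(e_-+[h]).$$
Since $n\ge1$ and $1\le\chi\le2^n$, we have $2(n+1)\theta^n\chi\le1$. By Lemma 6, the first term thus has norm at most $\theta([e]+e_-+[A]+[\bar G])$.

Add the two bounds and use $[\bar G]\le[A]+[\sigma]$. ∎

### H. Proof of Lemma 8

Let $(X,C)$ be the input, let $u$ minimize $\phi$, and put $\mathcal E=\mathcal E_\phi(X,C)$. In this proof, $N=\lceil4\sqrt r/\theta\rceil$ and $a_k=2/(k+2)$. Let $\ell$ be the least integer with $\zeta:=\theta^\ell\le\theta/N^2$.

Starting from $X_0=Z_0=X$, compute for $k=0,\dots,N-1$
$$Y_k=\Pi^\ell\big((1-a_k)X_k+a_kZ_k\big),\qquad C_k=\mathrm{Track}^\phi_\ell(C,Y_k),\qquad U_k=\mathrm{Prox}(Y_k,C_k),$$
$$G_k=\Pi^\ell(Y_k-U_k),\qquad Z_{k+1}=Z_k-\frac{G_k}{2a_k},\qquad X_{k+1}=(1-a_k)X_k+a_kZ_{k+1}.$$
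Return $X'=\Pi^\ell X_N$ and $C'=\mathrm{Track}^\phi_1(C,X')$. The expected cost is $O(N(w+\ell))$, as claimed.

Write $|\cdot|=(\mathbb E\|\cdot\|^2)^{1/2}$. We show by induction that $|Z_k-u|\le3\mathcal E$ for $k\le N$. This is clear for $k=0$. Assume it for all $j\le k$, where $k<N$. Let $g_j,t_j$ be as in Lemma 4, and put $\sigma_j=\|U_j-P(\bar y_j)\|$.

*Disagreement.* Each $X_j$ is a convex combination of $Z_0,\dots,Z_j$. So $|g_j|\le|\bar y_j-u|\le3\mathcal E$ and $|Y_j^\perp|\le3\zeta\mathcal E$. Applying (8) at $\bar y_j$ gives $|C_j-H_\phi(\bar y_j)|/\Lambda\le2\zeta\mathcal E$. Hence $|t_j|\le5\zeta\mathcal E$.

By (9), $|G_j^\perp|\le\zeta(|t_j|+|\sigma_j|)\le\zeta\mathcal E$. Therefore $|Z_{k+1}^\perp|\le\mathcal E+N^2\zeta\mathcal E\le2\mathcal E$.

*Means.* We have $\bar x_{j+1}=\bar y_j-\frac12\bar G_j$ and
$$a_j(\bar z_j-u)=a_j(\bar y_j-u)+(1-a_j)(\bar y_j-\bar x_j).$$
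Convexity thus gives $\psi(\bar y_j)-a_j\langle g_j,\bar z_j-u\rangle\le(1-a_j)\psi(\bar x_j)$. By (9), $\frac38\mathbb E_j\sigma_j^2\le\frac18\|g_j\|^2+t_j^2$. Lemma 11 now yields
$$\mathbb E_j\big[\psi(\bar x_{j+1})+a_j^2\|\bar z_{j+1}-u\|^2\big]\le(1-a_j)\psi(\bar x_j)+a_j^2\|\bar z_j-u\|^2+t_j^2 .$$
Divide by $a_j^2$ and sum over $j\le k$. Since $a_0=1$ and $(1-a_j)/a_j^2\le1/a_{j-1}^2$,
$$a_k^{-2}\,\mathbb E\psi(\bar x_{k+1})+|\bar z_{k+1}-u|^2\le\mathcal E^2+25N^3\zeta^2\mathcal E^2\le2\mathcal E^2 .\tag{16}$$
So $|Z_{k+1}-u|^2\le6\mathcal E^2$, which completes the induction.

*Output.* The function $\psi$ is $1/r$-strongly convex. So (16) with $k=N-1$ gives $|\bar x_N-u|^2\le16r\mathcal E^2/N^2\le\theta^2\mathcal E^2$. Hence $|X'-u|\le\theta\mathcal E+3\zeta\mathcal E\le2\theta\mathcal E$. By (8), $|C'-H_\phi(u)|/\Lambda\le2\theta\mathcal E$. The procedure is therefore a solver. ∎

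### I. Proof of Proposition 1

Let $\eta$ be the step size and put $a=(1-\eta h)^{K+1}$. On this instance, one round of local DGT [1] acts on the iterates $X$ and the tracking variables $Y$ by
$$X^+=W\big(X-(1-a)Y/h\big),\qquad Y^+=W\big(Y+h(X^+-X)\big).$$
Initially $y_i=f_i'(1)$. So $\bar y=h\bar x$ in every round, and $\bar x_r=a^r$. The minimizer is $x^\star=0$.

If $(K+1)\eta L\le1$, take $h=\mu$. Bernoulli's inequality gives $a\ge1-\mu/L$. If $\eta\mu>1$, take $h=L$, which gives $|a|>1$.

In the remaining case take $h=\max\{\mu,1/((K+1)\eta)\}\le L$, so that $0\le a\le1/e$. Put $\xi=x_1-x_2$ and $\upsilon=(y_1-y_2)/h$. These satisfy
$$\xi^+=-\tfrac12\big(\xi-(1-a)\upsilon\big),\qquad\upsilon^+=-\tfrac12(\upsilon+\xi^+-\xi).$$
This linear map has trace $(a-5)/4$ and determinant $a/4$. Its characteristic polynomial equals $(2a-1)/4<0$ at $-1$, so it has an eigenvalue below $-1$.

The initial vector $(0,2/h)$ is not an eigenvector, so its orbit is unbounded. Since $\upsilon$ is a linear combination of $\xi$ and $\xi^+$, the sequence $\xi$ is unbounded. ∎

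### J. Additional lemmas

**Lemma 9** ([22]). *Let $\xi_1,\dots,\xi_p$ be independent real random variables with finite support, and let $v_1,\dots,v_p$ be vectors. Put $\sigma^2=\|\sum_l\mathrm{Var}(\xi_l)(v_lv_l^T)^2\|_2$. Then some outcome satisfies $\|\sum_l(\xi_l-\mathbb E\xi_l)v_lv_l^T\|_2\le4\sigma$.*

**Lemma 10** ([24, Thm. 4.4]). *Let $\varphi$ be convex and $L'$-smooth, with minimizer $x^\circ$. After $T$ steps from $x$, Nesterov's method returns a point $x'$ with $\varphi(x')-\varphi(x^\circ)\le2L'\|x-x^\circ\|^2/T^2$.*

**Lemma 11.** *Let $\psi$ be $1$-smooth and $g=\nabla\psi(y)$. Let $G$ be a random vector with $\mathbb EG=g$ and $\mathbb E\|G-g\|^2\le\sigma^2$. For every $a>0$ and every vector $p$,*
$$\mathbb E\Big[\psi\big(y-\tfrac12G\big)+a^2\big\|p-\tfrac1{2a}G\big\|^2\Big]\le\psi(y)+a^2\|p\|^2-a\langle g,p\rangle-\tfrac18\|g\|^2+\tfrac38\sigma^2 .$$

*Proof.* By smoothness, the first term has expectation at most $\psi(y)-\frac12\|g\|^2+\frac18\mathbb E\|G\|^2$. The second has expectation $a^2\|p\|^2-a\langle g,p\rangle+\frac14\mathbb E\|G\|^2$. Add them and use $\mathbb E\|G\|^2\le\|g\|^2+\sigma^2$. ∎
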